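\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{paralist}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Stable}{\mathcal{X}_s}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Conf}{\operatorname{Conf}}

\begin{document}
\title{Synthesizing Stabilizing Neural Controllers Is Undecidable, Even Robustly and in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Synthesizing Stabilizing Neural Controllers Is Undecidable}
\institute{}
\maketitle

\begin{abstract}
We ask whether one can decide if a discrete-time stochastic system has a neural controller that stabilizes it with probability~$1$. To exclude borderline cases, an algorithm only has to distinguish systems for which some network works under all perturbations of a given size from systems for which no network works at all. Such a margin makes the synthesis of lookup tables decidable. We prove that the problem for neural controllers is undecidable. This holds with two state variables, two inputs, additive uniform noise and a rectangular stabilizing region, even when the supermartingale certificate is known in advance. No computable function bounds the size of the smallest stabilizing network, although a lookup table of quadratic size stabilizes each of our systems. We also locate the exact boundary. For any Muller objective and additive noise, robust neural synthesis is decidable if and only if the system has one input, or has one state variable, or the objective is upward closed. The lower bounds follow from a topological theorem, proved with braid groups: it is undecidable whether some continuous map from a square to a square has a graph that avoids a given polyhedron.
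\end{abstract}

\section{Introduction}\label{sec:intro}

A successful way to obtain formal guarantees in learning-based control is to train a neural policy together with a certificate, check the certificate, and retrain on counterexamples~\cite{CRG19,LZCH22}. Ansaripour et al.~\cite{ACHLZ23} developed such a learner-verifier loop for almost-sure (a.s.) stabilization of stochastic systems, with stabilizing ranking supermartingales (sRSMs) as certificates. Their loop is sound, but it runs until a timeout and may then answer ``unknown''. The user cannot tell whether a larger network would have succeeded or whether no network will.

Recent completeness theorems say when a \emph{given} correct policy has a certificate~\cite{AGIR26,ACGMR26}. They leave the synthesis question open. Does a stabilizing network exist, how large must it be, and can the loop be replaced by a procedure that always answers?

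Without further assumptions the last question has an uninformative negative answer, since even uncontrolled piecewise affine systems simulate Turing machines~\cite{BBKPT01}. These simulations need infinite precision, and the usual remedy is a robustness margin $\delta>0$. With a margin, bounded first-order sentences over the reals become decidable~\cite{GAC12}, and abstraction-based synthesis becomes complete for deterministic~\cite{Liu17} and stochastic systems~\cite{ML23}. As neural networks are universal approximators, it is natural to expect the same for them. We show that this expectation is false, and we determine exactly when it fails.

Our contributions are as follows.
\begin{compactenum}
\item \textbf{Theoretical contributions.} We prove that robust synthesis of stabilizing neural controllers is undecidable for planar systems with two inputs. On positive instances, a network stabilizes the system robustly and a fixed linear function is an sRSM. On negative instances, every continuous policy fails with probability~$1$. Neither the number of neurons nor the Lipschitz constant needed on positive instances has a computable bound. Thus no computable schedule of network sizes and timeouts makes a learner-verifier loop complete. The obstruction is the continuity of the policy, since small lookup tables stabilize all of these systems.
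\item \textbf{Algorithmic contributions.} We give a terminating synthesis procedure for all remaining cases. It covers systems with one input, which is the number of inputs in both benchmarks of~\cite{ACHLZ23}, and systems with one state variable. Under additive noise it also covers, in every dimension, objectives such as visiting a region infinitely often. It was argued in~\cite{ACHLZ23} that staying in a region is substantially harder than reaching it. For neural controllers, this step turns a decidable problem into an undecidable one.
\item \textbf{Consequences for other settings.} The same topological theorem gives undecidability for linear stochastic systems with polyhedral stabilizing regions, for continuous feedback stabilization of an equilibrium in $\R^3$, and for the existence of control barrier functions.
\end{compactenum}

\paragraph{Organization.} Section~\ref{sec:prelims} defines the problem. Section~\ref{sec:theory} states the classification and proves the lower bounds, and Section~\ref{sec:algo} treats the decidable cases. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:facts} lists the classical results that we use. The other appendices contain the remaining proofs.

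\section{Preliminaries}\label{sec:prelims}

We study systems
\[ x_{t+1}=f(x_t,u_t,\omega_t),\qquad f:\X\times\U\times\N\to\X , \]
with states in $\X\subseteq\R^n$, inputs in $\U\subseteq\R^m$, and independent disturbances $\omega_t$ that are uniform on $\N$. Distances refer to the maximum norm $\|\cdot\|$, and $x[i]$ is the $i$-th coordinate of $x$. We write $D=[0,1]^2$, and $\clip_I$ for coordinatewise projection onto a box $I$.

\paragraph{Assumptions.} The sets $\X,\U,\N$ are compact rational boxes with nonempty interior. The map $f$ is continuous and piecewise affine (PA) with rational coefficients. The noise is \emph{additive} if $\N\subseteq\R^n$ and $f(x,u,\omega)=g(x,u)+\omega$. A set is \emph{semilinear} if it is a Boolean combination of rational half-spaces. A \emph{polyhedron} is a compact semilinear set and need not be convex.

\paragraph{Policies.} A \emph{policy} is a Borel map $\pi:\X\to\U$, used as $u_t=\pi(x_t)$. It is \emph{neural} if it is computed by a ReLU network or, equivalently, if it is continuous and PA~\cite{ABMM18}. It is a \emph{table} if it takes a constant rational value on each cell of a partition of $\X$ by a rectangular grid.

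\paragraph{Objectives.} Let $\X$ be partitioned into semilinear sets labeled by a finite set $C$ of colors. A \emph{Muller objective} is a family $\W$ of nonempty subsets of $C$. A trajectory \emph{wins} if the set of colors that it sees infinitely often lies in $\W$. A policy \emph{wins} if its trajectory wins a.s.\ from every initial state. We call $\W$ \emph{upward closed} if $S\in\W$ and $S\subseteq T\subseteq C$ imply $T\in\W$.

\emph{Stabilization} in a polyhedron $\Stable$ requires $x_t\in\Stable$ for all large $t$. It is the objective $\{\{\mathsf{in}\}\}$ over the colors $\mathsf{in},\mathsf{out}$, which is not upward closed. The definition in~\cite{ACHLZ23} asks only that $\dist(x_t,\Stable)\to0$, and our proofs cover both versions. Reaching $\Stable$ a.s.\ from every state is equivalent to visiting it a.s.\ infinitely often from every state, which is an upward closed objective.

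\begin{definition}[Robustness]
A \emph{$\delta$-trajectory} of $\pi$ is a random sequence $(x_t,u_t)$ in $\X\times\U$ such that $(x_t,u_t)$ is a measurable function of $\omega_0,\dots,\omega_{t-1}$, lies within $\delta$ of the graph of $\pi$, and satisfies $\|x_{t+1}-f(x_t,u_t,\omega_t)\|\le\delta$. The policy is \emph{$\delta$-robust} if each of its $\delta$-trajectories wins a.s.
\end{definition}

Thus an adversary may perturb the measurement, the input and the next state by $\delta$ at every step.

\begin{definition}[Robust neural synthesis]\label{def:problem}
Fix $n,m\geq 1$ and $\W$. The input is a system with additive noise, a coloring and a rational $\delta>0$. An algorithm must halt on every input. It must answer \emph{yes} if some neural policy is $\delta$-robust, and \emph{no} if no continuous policy wins. In all other cases it may give either answer.
\end{definition}

\paragraph{Certificates.} An \emph{sRSM}~\cite{ACHLZ23} for a policy is a Lipschitz function $V\ge0$ such that, for some $\epsilon,M,\delta_0>0$, one step decreases $V$ by at least $\epsilon$ in expectation wherever $V\ge M$, and $V\ge M+L_V\Delta+\delta_0$ outside $\Stable$. Here $L_V$ is a Lipschitz constant of $V$ and $\Delta$ bounds the step size under all inputs, both in the $l_1$-norm.

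\section{Theoretical Results}\label{sec:theory}

The following classification is our main result. We prove its negative half in this section and its positive half in Section~\ref{sec:algo}.

\begin{theorem}[Classification]\label{thm:main}
Robust neural synthesis with $n$ state variables, $m$ inputs and objective $\W$ is decidable if and only if $n=1$, or $m=1$, or $\W$ is upward closed. In particular, for stabilization it is decidable if and only if $\min(n,m)=1$.
\end{theorem}

\paragraph{Prior work -- continuous selections.} A stabilizing policy must select an acceptable input at every state. It is classical that a continuous selection can fail to exist~\cite{Brockett83,Sontag92}. Suppose that the acceptable inputs form a fixed polyhedron $Y$ and that the selection is prescribed on the boundary of a square of states. A selection then exists exactly when a given loop is contractible in $Y$. For suitable $Y\subseteq\R^5$, this is undecidable by the word problem for groups. With two inputs the argument breaks down, because planar polyhedra have free fundamental groups.

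\paragraph{Our construction -- braided obstacles.} We forbid finitely many inputs and let them move with the state. When the state runs along a loop, the forbidden inputs trace a braid, and a selection must add one more strand to all these braids consistently. This is enough to encode the word problem.

\begin{theorem}[Planar selection]\label{thm:selection}
There are a finitely generated free group $F$, a set $\Pos\subseteq F$ with undecidable membership problem, and an algorithm with the following property. Given a word $v$ of length $\ell\geq1$ in the generators of $F$ and their inverses, it computes a polyhedron $\Obs_v\subseteq D\times D$ and a rational $\kappa\in(0,1]$ with $1/\kappa=O(\ell)$ such that:
\begin{compactenum}
\item For every $z\in D$ there is $u\in D$ with $\dist((z,u),\Obs_v)\ge\kappa$.
\item If $v\in\Pos$, the graph of some continuous $s:D\to D$ is at distance at least $\kappa$ from $\Obs_v$.
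\item If $v\notin\Pos$, the graph of every continuous $s:D\to D$ meets $\Obs_v$.
\end{compactenum}
\end{theorem}

\begin{proof}
Let $\Conf_k$ be the space of $k$-tuples of distinct points of $\R^2$. Its fundamental group is the pure braid group $P_k$. Let $F$ be the fundamental group of the plane with $k$ points removed, so that $P_{k+1}=F\rtimes P_k$ (Appendix~\ref{app:facts}). For $\gamma\in P_{k+1}$, write
\[ [\gamma]=\{\xi\gamma\xi^{-1}\mid \xi\in F\} \]
for its class under conjugation by $F$ only. We first find an undecidable product of such classes. We then express membership in it as a selection problem, and finally create the margin.

\medskip\noindent\emph{Claim 1.} There are $k$ and $\gamma_1,\dots,\gamma_N\in P_{k+1}$ with $\gamma_1\cdots\gamma_N\in F$ such that membership in $\Pos=[\gamma_1]\cdots[\gamma_N]\subseteq F$ is undecidable.

\medskip\noindent Fix a finitely presented group $Q=\langle y_1,\dots,y_d\mid R\rangle$ with undecidable word problem, and let $G=Q*\langle y_{d+1}\rangle$ be its free product with $\mathbb{Z}$. Put $l=d+2$, $k=2l$ and $y_0=y_l=1$. Name the standard generators of $F$, in order, $a_1,\dots,a_l,b_1,\dots,b_l$. Define a homomorphism $\rho:F\to G$ by
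\[ \rho(a_i)=\rho(b_i)=y_{i-1}^{-1}y_i . \]
The elements $A_j=a_1\cdots a_j$, $\bar A_j=a_{j+1}\cdots a_l$ and $B_j=b_1\cdots b_j$ satisfy $\rho(A_j)=\rho(B_j)=y_j$ and $\rho(\bar A_j)=y_j^{-1}$. For $1\le j\le d$, define $\alpha_j:F\to F$ by
\[ \alpha_j(a_i)=\begin{cases}A_ja_iA_j^{-1},& i\le j,\\ \bar A_j^{-1}a_i\bar A_j,& i>j,\end{cases}\qquad \alpha_j(b_i)=b_i . \]
This map fixes $A_j$ and $\bar A_j$. It is therefore invertible and fixes the product of all the generators, so $\alpha_j\in P_k$ by Artin's theorem. Define $\beta_j\in P_k$ in the same way, with the letters $a$ and $b$ exchanged. Every $\alpha_i$ commutes with every $\beta_j$.

Extend $y_j\mapsto\alpha_j$ and $y_j\mapsto\beta_j$ to homomorphisms $w\mapsto\alpha_w$ and $w\mapsto\beta_w$ from the free group on $y_1,\dots,y_d$. By construction, $\rho(\alpha_j(a_i))=y_j\rho(a_i)y_j^{-1}$ for all $i$. Induction on the length of $w$ gives
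\begin{equation}\label{eq:gauge}
\rho(\alpha_w(\xi))=w\,\rho(\xi)\,w^{-1}\qquad\text{for all }\xi\in\langle a_1,\dots,a_l\rangle ,
\end{equation}
and the same holds for $\beta_w$ on $\langle b_1,\dots,b_l\rangle$.

Let $h_1,\dots,h_q\in F\rtimes P_k$ list the elements $\alpha_r$ for $r\in R$ and $A_j^{-1}\alpha_j\beta_j$ for $1\le j\le d$. By~\eqref{eq:gauge}, $\rho\circ\alpha_r=\rho$, while $\rho\circ\alpha_j\beta_j$ is $\rho$ followed by conjugation by $y_j=\rho(A_j)$. Hence
\begin{equation}\label{eq:invariant}
\rho(h_i\xi h_i^{-1})=\rho(\xi)\qquad\text{for all }\xi\in F\text{ and all }i .
\end{equation}
For $\xi\in F$ put
\[ \Pos(\xi)=[h_1][h_1^{-1}]\cdots[h_q][h_q^{-1}]\,[\xi] . \]
Let $e=A_{d+1}B_{d+1}^{-1}$ and $\Pos=\Pos(e)$, so the list $\gamma_1,\dots,\gamma_N$ is $h_1,h_1^{-1},\dots,h_q,h_q^{-1},e$. The element $\alpha_w(e)$ is computable from $w$. It thus suffices to prove
\begin{equation}\label{eq:reduction}
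\alpha_w(e)\in\Pos\quad\Longleftrightarrow\quad w=1\text{ in }Q .
\end{equation}

Suppose that $\alpha_w(e)\in\Pos$. An element of $[h_i][h_i^{-1}]$ has the form $\xi\,(h_i\xi^{-1}\zeta h_i^{-1})\,\zeta^{-1}$ with $\xi,\zeta\in F$, so it lies in $\ker\rho$ by~\eqref{eq:invariant}. Also $\rho(e)=1$. Hence $\Pos\subseteq\ker\rho$, and~\eqref{eq:gauge} gives
\[ 1=\rho(\alpha_w(e))=w\,y_{d+1}\,w^{-1}\,y_{d+1}^{-1} . \]
By the normal form in the free product $G$, this forces $w=1$ in $Q$.

For the converse, we use that for all $\gamma\in P_{k+1}$ and $\xi\in F$,
\begin{equation}\label{eq:swap}
[\xi][\gamma]=[\gamma][\xi]=[\gamma\xi\gamma^{-1}][\gamma] .
\end{equation}
The first equality holds because $\xi'[\gamma]=[\gamma]\xi'$ for every $\xi'\in F$. For the second, every $\gamma'\in[\gamma]$ lies in $F\gamma$, as $F$ is normal. Conjugation by $\gamma'$ therefore maps $[\xi]$ onto $[\gamma\xi\gamma^{-1}]$, that is, $\gamma'[\xi]=[\gamma\xi\gamma^{-1}]\gamma'$.

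By the first equality in~\eqref{eq:swap}, the last factor of $\Pos(\xi)$ can be moved to any position. Move it next to $[h_i^{\pm1}]$, apply the second equality, and move the new factor back to the end. This shows that $\Pos(\xi)=\Pos(h_i^{\pm1}\xi h_i^{\mp1})$. Conjugating $\xi$ by an element of $F$ does not change $\Pos(\xi)$ either. Since $\xi\in\Pos(\xi)$, we conclude that $heh^{-1}\in\Pos$ for every $h$ in the group $H$ generated by $F$ and the $h_i$.

The group $H$ contains $\alpha_r$ for $r\in R$, and $\alpha_p\beta_p$ for every word $p$. It thus contains
\[ (\alpha_p\beta_p)\,\alpha_r\,(\alpha_p\beta_p)^{-1}=\alpha_{prp^{-1}} . \]
If $w=1$ in $Q$, then $w$ is a product of elements $pr^{\pm1}p^{-1}$. Hence $\alpha_w\in H$ and $\alpha_w(e)=\alpha_we\alpha_w^{-1}\in\Pos$. This proves~\eqref{eq:reduction} and Claim~1.

\medskip\noindent We now realize $\Pos$ geometrically. Remove from the interior of $D$ open rational squares $D_1,\dots,D_N$ whose closures are disjoint from each other and from $\partial D$, and call the rest $\Sigma$. Join a corner $o$ of $D$ to each $\partial D_i$ by a rational polygonal arc $I_i$, with the arcs disjoint except at $o$. Order them so that $\Sigma$ is obtained from the graph $\Gamma=\partial\Sigma\cup\bigcup_iI_i$ by attaching one disc along the loop
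\begin{equation}\label{eq:cell}
(I_1\,\partial D_1\,I_1^{-1})\cdots(I_N\,\partial D_N\,I_N^{-1})\,(\partial D)^{-1} .
\end{equation}
Let $(c^0,\lambda^0)\in\Conf_{k+1}$ be a rational base point. On $\partial D_i$, choose a rational PA loop $(c,\lambda)$ in $\Conf_{k+1}$ that starts at the end of $I_i$ and represents $\gamma_i$. Put $c=c^0$ on $\partial D$ and on the arcs. The product of the $\gamma_i$ is trivial in $P_k$, so $c$ extends to a map $c=(c_1,\dots,c_k):\Sigma\to\Conf_k$. As $\Conf_k$ is open in $\R^{2k}$, we may take the extension rational and PA. We also fix rational PA loops at $\lambda^0$ that avoid the points of $c^0$ and represent the generators of $F$.

None of these data depend on $v$, so they are built into the algorithm. Given $v$, define $\lambda$ on $\partial D$ by running through the loops of its $\ell$ letters, on consecutive arcs of equal length starting at $o$. A \emph{solution} is a continuous $s:\Sigma\to\R^2$ with $s=\lambda$ on $\partial\Sigma$ and $s(z)\ne c_j(z)$ for all $z$ and $j$.

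\medskip\noindent\emph{Claim 2.} A solution exists if and only if $v\in\Pos$.

\medskip\noindent Let $s$ be a solution. On $I_i$ the map $c$ is constant and $s$ is a loop at $\lambda^0$, whose class we call $\xi_i\in F$. The map $(c,s)$ sends the loop~\eqref{eq:cell} to a contractible loop in $\Conf_{k+1}$. Thus $v=\prod_i\xi_i\gamma_i\xi_i^{-1}\in\Pos$.

Conversely, let $v=\prod_i\xi_i\gamma_i\xi_i^{-1}$ with $\xi_i\in F$. Put $s=\lambda$ on $\partial\Sigma$, and let $s$ trace $\xi_i$ on $I_i$. Pull back the bundle $\Conf_{k+1}\to\Conf_k$ by $c$ to a bundle $E$ over $\Sigma$. Then $s$ is a section of $E$ over $\Gamma$. The further pullback of $E$ to the attached disc is trivial, so its total space has fundamental group $F$. On the boundary of the disc, $s$ defines a loop in this total space whose image in $P_{k+1}$ is trivial. Since $F\to P_{k+1}$ is injective, the loop is contractible. Hence $s$ extends over the disc, which proves Claim~2.

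\medskip\noindent\emph{Claims 1 and 2 imply Theorem~\ref{thm:selection}.} After a fixed rescaling and translation, all values of $\lambda$ and of the $c_j$ lie in the interior of $D$. By compactness, there is a rational $\eta\in(0,1)$, independent of $v$, with the following property. For each $z\in\Sigma$, the points $c_j(z)$, together with $\lambda(z)$ if $z\in\partial\Sigma$, are at distance at least $4\eta$ from each other and from $\partial D$. Define
\[ \Obs_v=\{(z,c_j(z))\mid z\in\Sigma,\ j\le k\}\cup\{(z,u)\in\partial\Sigma\times D\mid \|u-\lambda(z)\|\ge2\eta\} . \]

Suppose that the graph of a continuous $s$ misses $\Obs_v$. Then $s$ restricts to a section of $E$. Over $\partial\Sigma$, the straight-line homotopy from $s$ to $\lambda$ avoids the $c_j$. It extends to a homotopy of sections over $\Sigma$, which ends in a solution. By Claim~2 we have $v\in\Pos$, and item~3 follows.

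Let $\Lambda\ge1$ be a common Lipschitz constant of $\lambda$ and the $c_j$, with $\Lambda=O(\ell)$. Choose an integer $J\ge2\Lambda/\eta$ with $J=O(\ell)$ such that all $D_i$ are aligned with the grid of mesh $1/J$. Put $\kappa=1/(4J)$. Let $\sigma:[0,1]\to[0,1]$ be continuous and nondecreasing, with value $i/J$ on the closed $\kappa$-neighborhood of each point $i/J$. Applied coordinatewise, $\sigma$ moves points by at most $1/J$. It maps the $\kappa$-neighborhoods of $\Sigma$ and $\partial\Sigma$ in $D$ into $\Sigma$ and $\partial\Sigma$, respectively.

Call a map $s:D\to D$, continuous or not, \emph{good} if $s=\lambda$ on $\partial\Sigma$ and $\|s-c_j\|\ge2\eta$ on $\Sigma$ for all $j$. For good $s$, the graph of $s\circ\sigma$ is at distance at least $\kappa$ from $\Obs_v$. Indeed, let $(z',u')\in\Obs_v$ and $\|z-z'\|\le\kappa$. Then $\|\sigma(z)-z'\|\le2/J$, so the relevant map $c_j$ or $\lambda$ is defined at $\sigma(z)$ and differs there by at most $\eta$ from its value at $z'$. For both parts of $\Obs_v$, this gives $\|s(\sigma(z))-u'\|\ge2\eta-\eta\ge\kappa$.

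The map that equals $\lambda$ on $\partial\Sigma$ and $(0,0)$ elsewhere is good, which proves item~1. If $v\in\Pos$, take a solution $s$. Whenever $\|s(z)-c_j(z)\|<2\eta$, push $s(z)$ radially away from $c_j(z)$ to distance $2\eta$. Then apply $\clip_D$, and extend the result continuously over the $D_i$ with values in the convex set $D$. This gives a continuous good map and proves item~2. \qed
\end{proof}

\paragraph{From selections to stabilization.} Define the penalty
\[ \varphi(z,u)=\max\{0,\ 1-(2/\kappa)\dist((z,u),\Obs_v)\} . \]
It is a computable, rational PA function with Lipschitz constant $2/\kappa$. It equals $1$ on $\Obs_v$ and vanishes at distance at least $\kappa/2$ from $\Obs_v$. The system $\mathcal{S}_v$ has
\[ \X=[0,12]\times[0,1],\quad \Stable=[0,9]\times[0,1],\quad \U=D,\quad \N=[0,2]\times[0,1] \]
and dynamics
\begin{equation}\label{eq:system}
x_{t+1}=\big(g_1(x_t,u_t),\,0\big)+\omega_t,\quad g_1(x,u)=\clip_{[0,10]}\big(x[1]-3+5\varphi(z(x),u)\big) .
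\end{equation}
Here $z(x)=(\dist(x[1],2\mathbb{Z}),\,x[2])$. This map is $1$-Lipschitz, and it is an affine isometry from each \emph{unit square} $[j,j+1]\times[0,1]$, $j=0,\dots,11$, onto $D$. Inputs without penalty move the state to the left, and inputs with high penalty move it to the right.

\begin{theorem}[Undecidability of stabilization]\label{thm:stab}
Let $v$ have length $\ell$ and let $\delta=\kappa/4$. Consider stabilization of $\mathcal{S}_v$ in $\Stable$.
\begin{compactenum}
\item Some table with $O(\ell^2)$ cells is $\delta$-robust.
\item If $v\in\Pos$, some neural policy is $\delta$-robust and has $V(x)=x[1]$ as an sRSM.
\item If $v\notin\Pos$, then under every continuous policy and from every initial state, a.s.\ $\dist(x_t,\Stable)\ge1$ infinitely often.
\item For every computable $T:\mathbb{N}\to\mathbb{N}$, there is $v\in\Pos$ for which the conclusion of item~3 holds for all ReLU networks with real weights and at most $T(\ell)$ neurons, and for all $T(\ell)$-Lipschitz policies.
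\end{compactenum}
\end{theorem}

\begin{proof}
\emph{Claim 1.} If $\dist((z(x),\pi(x)),\Obs_v)\ge3\kappa/4$ for all $x$, then $\pi$ is $\delta$-robust and $V$ is an sRSM for it.

\medskip\noindent Along a $\delta$-trajectory the penalty vanishes, so $x_{t+1}[1]\le\max\{x_t[1]-3,0\}+9/4$. Hence $x_t[1]\le3$ for all $t\ge12$. Without perturbations, $V$ decreases by $2$ in expectation wherever $V\ge3$. Under any input, one step changes $x[1]$ by at most $4$ and $x[2]$ by at most $1$. We may thus take $\epsilon=2$, $M=3$, $L_V=1$, $\Delta=5$ and $\delta_0=1$.

\medskip\noindent\emph{Claim 2.} Let $u_t=\pi_t(x_t)$, where the map $\pi_t$ is chosen from a fixed equicontinuous family, depending on $x_0,\dots,x_{t-1}$ and on randomness independent of the noise. Suppose that for every member $\pi$ of the family, each unit square contains a point $x$ with $\varphi(z(x),\pi(x))\ge9/10$. Then a.s.\ $g_1(x_t,u_t)=10$ infinitely often.

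\medskip\noindent By equicontinuity, there is $a>0$ such that for every member $\pi$ and every unit square, $\varphi(z(x),\pi(x))\ge4/5$ on a subset of area at least $a$. Given the past and $\pi_t$, the state $x_t$ is uniform on a $2\times1$ rectangle, which contains a unit square. So the penalty at time $t\geq1$ is at least $4/5$ with conditional probability at least $a/2$. It follows that a.s.\ there are infinitely many runs of ten consecutive such times. At each such time, $x_{t+1}[1]\ge g_1(x_t,u_t)\ge\min\{x_t[1]+1,10\}$. Every run therefore ends with $g_1=10$.

\medskip\noindent\emph{Claims 1 and 2 imply Theorem~\ref{thm:stab}.} For item~1, take a grid of mesh $\kappa/4$. On each cell, use a rational input given by Theorem~\ref{thm:selection}(1) at one rational point of the cell, and apply Claim~1. For item~2, approximate the map of Theorem~\ref{thm:selection}(2) within $\kappa/4$ by a rational PA map $s:D\to D$, and apply Claim~1 to $\pi=s\circ z$. For item~3, Theorem~\ref{thm:selection}(3) shows that a continuous policy has penalty $1$ somewhere in each unit square. Claim~2 applies, and $g_1(x_t,u_t)=10$ implies $\dist(x_{t+1},\Stable)\ge1$.

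Suppose that item~4 fails for $T$. Then each $v\in\Pos$ has a policy of one of the two kinds that violates the hypothesis of Claim~2 on some unit square. Its restriction to this square gives a map $s:D\to D$ of the same kind whose graph is at distance at least $\kappa/20$ from $\Obs_v$. Consider two tests.

The first asks whether some ReLU network $D\to D$ with at most $T(\ell)$ neurons has a graph that misses $\Obs_v$. This is a sentence in the first-order theory of the reals, so it is decidable. The second asks whether $\Obs_v$ is missed by one of the finitely many PA maps that interpolate grid values on a fixed triangulated grid of mesh at most $\kappa/(40(T(\ell)+1))$. Every $T(\ell)$-Lipschitz map is within $\kappa/40$ of one of these. Thus one of the tests succeeds if $v\in\Pos$. Both fail if $v\notin\Pos$, by Theorem~\ref{thm:selection}(3). This decides $\Pos$, a contradiction. \qed
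\end{proof}

Item~3 does not depend on the activation function. By Claim~2, it also holds for recurrent networks whose output is uniformly Lipschitz in the current state, and for policies that add random noise to the output of a network before clipping it.

\begin{proof}[of the negative half of Theorem~\ref{thm:main}]
Let $S\subseteq T$ with $S\in\W$ and $T\notin\W$, and first let $n=m=2$. In $\mathcal{S}_v$, divide $\Stable$ into equal horizontal strips with the colors of $S$. Divide $\X\setminus\Stable$ into equal horizontal strips with the colors of $T$. Put $\delta=\min\{\kappa,1/|C|\}/4$.

If $v\in\Pos$, every $\delta$-trajectory of the policy in Theorem~\ref{thm:stab}(2) eventually stays in $\Stable$. A.s.\ $\omega_t[2]$ falls infinitely often into the open middle half of every strip, so exactly the colors of $S$ recur. If $v\notin\Pos$, then under every continuous policy a.s.\ $g_1(x_t,u_t)=10$ infinitely often. This event is determined before $\omega_t$ is drawn, so a.s.\ exactly the colors of $T$ recur. An algorithm for Definition~\ref{def:problem} would therefore decide $\Pos$.

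For larger $n$ and $m$, add inputs that have no effect and state coordinates that are redrawn uniformly at each step. The new coordinates act as the independent randomness in Claim~2. \qed
\end{proof}

\paragraph{Other control problems.} Theorem~\ref{thm:selection} also applies to linear dynamics and to deterministic control. Consider $\dot z=w$, $\dot y=u$ on $D\times\R^2$, with disturbance $\|w\|\le1$ and input $u\in\R^2$. A \emph{control barrier function} for a safe set is a $C^1$ function $h$ such that $\{h\ge0\}$ is a nonempty subset of the safe set and, wherever $h=0$, some $u$ gives $\partial_zh\cdot w+\partial_yh\cdot u>0$ for all $w$.

\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:other}
In each of the following settings, no algorithm distinguishes case (a) from case (b).
\begin{compactenum}
\item The linear system $z_{t+1}=(1-\theta)z_t+\theta\omega_t$, $y_{t+1}=u_t$, with $z,y,u,\omega\in D$, given $\theta$, $\delta$ and a polyhedron $\Stable$. (a)~Some neural policy stabilizes it $\delta$-robustly. (b)~Every continuous policy stabilizes it with probability~$0$.
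\item A Lipschitz, semialgebraic, positively homogeneous system $\dot x=f(x,u)$ with $x\in\R^3$ and $u\in\R^2$, for which some possibly discontinuous feedback gives $\dot x=-x$. (a)~Some Lipschitz feedback gives $\dot x=-x$. (b)~No continuous feedback makes the origin locally asymptotically stable.
\item The system $\dot z=w$, $\dot y=u$, given a polyhedral safe set. (a)~A smooth control barrier function exists. (b)~No control barrier function exists.
\end{compactenum}
\end{corollary}

\section{Synthesizing Neural Policies in the Decidable Cases}\label{sec:algo}

We now give a terminating procedure for the remaining cases of Theorem~\ref{thm:main}. Additive noise is needed only in Section~\ref{sec:smoothing}.

\paragraph{Outline of the method.} Algorithm~\ref{alg:main} replaces the learner by a finite list of candidates, one of which is $\delta/2$-robust if any continuous policy is $\delta$-robust. A verifier accepts every $\delta/2$-robust candidate and accepts only winning ones. If $\min(n,m)=1$, the candidates are neural. Otherwise they are tables, and an accepted table is converted to a network when the objective permits it. The three lemmas below are proved in Appendix~\ref{app:algo}.

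\begin{algorithm}[t]
\caption{Robustly complete synthesis}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input} system, coloring, objective $\W$, margin $\delta>0$
\STATE $\Pi\leftarrow$ candidates from Lemma~\ref{lem:list} with $\tau=\delta/2$
\FOR{$\pi\in\Pi$}
\IF{the verifier of Lemma~\ref{lem:verifier} accepts $\pi$ with margin $\delta/2$}
\IF{$\min(n,m)>1$, the noise is additive and $\W$ is upward closed}
\STATE $\pi\leftarrow$ neural policy obtained from $\pi$ by Lemma~\ref{lem:smooth}
\ENDIF
\STATE \textbf{return} $\pi$
\ENDIF
\ENDFOR
\STATE \textbf{return} ``no continuous policy is $\delta$-robust''
\end{algorithmic}
\end{algorithm}

\subsection{Candidates}

If the graph of $\pi'$ lies within $\delta/2$ of the graph of a $\delta$-robust policy, then $\pi'$ is $\delta/2$-robust. This one-sided approximation needs no bound on Lipschitz constants.

\begin{lemma}\label{lem:list}
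Given $\tau>0$, one can compute a finite list $\Pi$ of tables such that, for every continuous policy $\pi$, the graph of some member of $\Pi$ lies within $\tau$ of the graph of $\pi$. If $\min(n,m)=1$, the list can instead be taken to consist of neural policies. For fixed $\X$ and $\U$, these have $O(\tau^{-n})$ affine pieces if $m=1$, and $O(\tau^{-m-1})$ pieces if $n=1$.
\end{lemma}

\subsection{Verifier}

The verifier is a standard finite abstraction. It works in every dimension, so checking a proposed network is never the source of undecidability.

\begin{lemma}\label{lem:verifier}
There is an algorithm that takes a system, a coloring, an objective, a rational $\delta>0$ and a table or rational neural policy $\pi$, and always halts. If it accepts, then $\pi$ wins. If it rejects, then $\pi$ is not $\delta$-robust.
\end{lemma}

\subsection{Conversion of tables into networks}\label{sec:smoothing}

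A continuous approximation of a table makes mistakes on a set of small volume. The noise may lead into this set infinitely often, which can destroy stabilization. An upward closed objective tolerates such mistakes.

\begin{lemma}\label{lem:smooth}
Suppose that the noise is additive and that $\W$ is upward closed. If a policy $\pi$ wins, then some neural policy wins. If $\pi$ is a table, such a neural policy can be computed.
\end{lemma}

\begin{theorem}[Algorithm correctness]\label{thm:algo}
Algorithm~\ref{alg:main} halts. It either returns a winning policy or correctly reports that no continuous policy is $\delta$-robust. A returned policy is neural if $\min(n,m)=1$, or if the noise is additive and $\W$ is upward closed.
\end{theorem}

\begin{proof}
The list is finite and all subroutines halt. A returned policy wins by Lemmas~\ref{lem:verifier} and~\ref{lem:smooth}, and it is neural in the stated cases by Lemmas~\ref{lem:list} and~\ref{lem:smooth}. If a continuous policy is $\delta$-robust, then some candidate is $\delta/2$-robust, and the verifier accepts it. \qed
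\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Limitations.} Algorithm~\ref{alg:main} is an exhaustive search, meant to establish decidability rather than to compete with gradient-based learners. The lower bounds concern worst-case systems and continuous policies over an infinite horizon. They do not apply to policies with a discontinuous output layer, which can represent tables, or to specifications that allow rare excursions forever.

\section{Related Work}\label{sec:related}

\paragraph{Neural certificates.} Learner-verifier loops for stability were developed in~\cite{CRG19,LZCH22,ACHLZ23}. Complete supermartingale proof rules for $\omega$-regular properties are given in~\cite{AGIR26}, and~\cite{ACGMR26} derives certificates from value functions. These completeness results concern a fixed Markov chain or policy. In Theorem~\ref{thm:stab} the certificate is fixed, and the difficulty lies in the policy.

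\paragraph{Robustness and decidability.} Undecidability of stability is known for piecewise affine maps~\cite{BBKPT01} and, recently, for polynomial vector fields~\cite{Korda26,SLL26}. These results concern exact problems, without a prescribed margin. Robustly complete synthesis is due to Liu~\cite{Liu17} and Meng and Liu~\cite{ML23}, and finite games for a.s.\ objectives are used in~\cite{MMS20}. Our verifier and the table case of Theorem~\ref{thm:algo} follow their approach. They do not require the controller to be continuous.

\paragraph{Obstructions to continuous feedback.} Brockett~\cite{Brockett83} and Coron~\cite{Coron90} gave topological conditions that are necessary for continuous stabilization. Corollary~\ref{cor:other} shows that no computable condition is both necessary and sufficient, even in $\R^3$ and even if a discontinuous stabilizer is known to exist. Sontag~\cite{Sontag92} related stabilization by neural networks to one-sided inverses, and showed that two hidden layers of discontinuous units succeed where one hidden layer can fail. We follow him in turning a selection problem into a stabilization problem.

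\paragraph{Undecidability in topology and group theory.} The extension problem for continuous maps is undecidable even for simply connected targets~\cite{CKMVW14}. Franek and Kr\v{c}\'al~\cite{FK15} used this to prove undecidability of robust satisfiability of systems of equations. Those reductions use higher homotopy groups, which vanish for planar polyhedra. Deriving noncomputable geometric bounds from the word problem is a known method~\cite{Weinberger05}. In the proof of Theorem~\ref{thm:selection}, the subgroup generated by the $\alpha_r$ and $\alpha_j\beta_j$ comes from Mihailova's construction~\cite{Mihailova58}. It was applied to braid groups in~\cite{Makanina81} and to orbits of automorphism groups in~\cite{BMV10}. It is also classical that braids realize simultaneous conjugation of a tuple with trivial product. The steps that are new, to our knowledge, are the equivalence~\eqref{eq:reduction} for a fixed product of $F$-conjugacy classes and its realization as a planar selection problem with a margin.

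\section{Conclusion}\label{sec:conclusion}

We determined for which dimensions and Muller objectives neural controllers with probability~$1$ guarantees can be synthesized up to a robustness margin. For stabilization, a complete procedure exists with one input or one state variable. With two of each, the problem is undecidable and the required networks can be noncomputably large. A method that aims at completeness for several inputs must therefore restrict the systems or allow discontinuous policies, and tables already suffice for the latter.

\begin{thebibliography}{99}
\bibitem{ACGMR26} Abate, A., Contro, D., Giacobbe, M., Mart\'inez-Su\~n\'e, A., Roy, D.: Value functions as supermartingale certificates. arXiv:2605.31524 (2026)
\bibitem{AGIR26} Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete $\omega$-regular supermartingale certificates. arXiv:2605.21134 (2026)
\bibitem{ACHLZ23} Ansaripour, M., Chatterjee, K., Henzinger, T.A., Lechner, M., \v{Z}ikeli\'c, \DJ.: Learning provably stabilizing neural controllers for discrete-time stochastic systems. In: ATVA (2023), arXiv:2210.05304
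\bibitem{ABMM18} Arora, R., Basu, A., Mianjy, P., Mukherjee, A.: Understanding deep neural networks with rectified linear units. In: ICLR (2018)
\bibitem{BK08} Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)
\bibitem{Birman74} Birman, J.S.: Braids, Links, and Mapping Class Groups. Princeton University Press (1974)
\bibitem{BBKPT01} Blondel, V.D., Bournez, O., Koiran, P., Papadimitriou, C.H., Tsitsiklis, J.N.: Deciding stability and mortality of piecewise affine dynamical systems. Theor. Comput. Sci. \textbf{255} (2001)
\bibitem{BMV10} Bogopolski, O., Martino, A., Ventura, E.: Orbit decidability and the conjugacy problem for some extensions of groups. Trans. Amer. Math. Soc. \textbf{362} (2010)
\bibitem{Brockett83} Brockett, R.W.: Asymptotic stability and feedback stabilization. In: Differential Geometric Control Theory. Birkh\"auser (1983)
\bibitem{CKMVW14} \v{C}adek, M., Kr\v{c}\'al, M., Matou\v{s}ek, J., Vok\v{r}\'inek, L., Wagner, U.: Extendability of continuous maps is undecidable. Discrete Comput. Geom. \textbf{51} (2014)
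\bibitem{CRG19} Chang, Y., Roohi, N., Gao, S.: Neural Lyapunov control. In: NeurIPS (2019)
\bibitem{Coron90} Coron, J.M.: A necessary condition for feedback stabilization. Syst. Control Lett. \textbf{14} (1990)
\bibitem{FK15} Franek, P., Kr\v{c}\'al, M.: Robust satisfiability of systems of equations. J. ACM \textbf{62} (2015)
\bibitem{GAC12} Gao, S., Avigad, J., Clarke, E.M.: Delta-decidability over the reals. In: LICS (2012)
\bibitem{Korda26} Korda, M.: Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058 (2026)
\bibitem{LZCH22} Lechner, M., \v{Z}ikeli\'c, \DJ., Chatterjee, K., Henzinger, T.A.: Stability verification in stochastic control systems via neural network supermartingales. In: AAAI (2022)
\bibitem{Liu17} Liu, J.: Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties. arXiv:1803.01387 (2018)
\bibitem{MMS20} Majumdar, R., Mallik, K., Soudjani, S.: Symbolic controller synthesis for B\"uchi specifications on stochastic systems. In: HSCC (2020)
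\bibitem{Makanina81} Makanina, T.A.: The occurrence problem for the braid group $B_{n+1}$ with $n+1\ge5$. Mat. Zametki \textbf{29} (1981)
\bibitem{ML23} Meng, Y., Liu, J.: Robustly complete finite-state abstractions for control synthesis of stochastic systems. arXiv:2303.05566 (2023)
\bibitem{Mihailova58} Mihailova, K.A.: The occurrence problem for direct products of groups. Dokl. Akad. Nauk SSSR \textbf{119} (1958)
\bibitem{Rotman95} Rotman, J.J.: An Introduction to the Theory of Groups, 4th edn. Springer (1995)
\bibitem{SLL26} Shevchenko, I.O., Liu, J., Liu, X.: Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434 (2026)
\bibitem{Sontag92} Sontag, E.D.: Feedback stabilization using two-hidden-layer nets. IEEE Trans. Neural Netw. \textbf{3} (1992)
\bibitem{Tarski51} Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)
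\bibitem{Weinberger05} Weinberger, S.: Computers, Rigidity, and Moduli. Princeton University Press (2005)
\end{thebibliography}

\appendix

\section{Overview of Braid Groups and Decision Problems}\label{app:facts}

\paragraph{Braid groups.} The following results of Fadell--Neuwirth and Artin can be found in~\cite[Chapter~1]{Birman74}.

\begin{proposition}
Forgetting the last point is a locally trivial bundle $\Conf_{k+1}\to\Conf_k$ whose fiber is the plane with $k$ points removed. It induces a split exact sequence $1\to F\to P_{k+1}\to P_k\to1$. For the standard splitting and the standard free generators $\xi_1,\dots,\xi_k$ of $F$, conjugation identifies $P_k$ with the group of all automorphisms of $F$ that send each $\xi_i$ to a conjugate of itself and fix $\xi_1\cdots\xi_k$.
\end{proposition}

We also use the homotopy lifting property of bundles in this form: given a section over a finite cell complex, every homotopy of its restriction to a subcomplex, through sections, extends to a homotopy of sections over the whole complex.

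\paragraph{Decision problems.} We use three classical facts.
\begin{compactenum}
\item Some finitely presented group has an undecidable word problem (Novikov--Boone, see~\cite[Chapter~12]{Rotman95}).
\item The first-order theory of the ordered field $\R$ is decidable~\cite{Tarski51}.
\item It is decidable whether a finite Markov decision process (MDP) satisfies a given $\omega$-regular objective a.s.\ under all randomized, history-dependent schedulers. If it does not, some deterministic scheduler violates the objective with positive probability~\cite[Chapter~10]{BK08}.
\end{compactenum}

\section{Proof of Corollary~\ref{cor:other}}\label{app:cor}

In each setting we compute from $v$ an instance that satisfies (a) if $v\in\Pos$ and (b) if $v\notin\Pos$. For $v\in\Pos$, let $s:D\to D$ be a PA map whose graph is at distance at least $3\kappa/4$ from $\Obs_v$.

\paragraph{Linear systems.} Take $\theta=\delta=\kappa/12$ and $\Stable=\{\varphi\le1/2\}$. If $v\in\Pos$, use $\pi(z,y)=s(z)$. From time $1$ on, every $\delta$-trajectory is within $\theta+2\delta=\kappa/4$ of the graph of $s$, so it lies in $\Stable$.

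Let $v\notin\Pos$, let $\pi$ be continuous, and choose $T$ with $(1-\theta)^T<\kappa/8$. Fix an initial state, and apply the constant disturbance $a\in D$ for $T$ steps. The final state $(z_T(a),y_T(a))$ is continuous in $a$, and $\|z_T(a)-a\|<\kappa/8$. By Theorem~\ref{thm:selection}(3), $(a,y_T(a))\in\Obs_v$ for some $a$. For this $a$ we have $\varphi(z_T,y_T)>3/4$. This condition is open in the initial state and the $T$ disturbances. Its probability is therefore positive and lower semicontinuous in the initial state, so it has a positive minimum. Hence a.s.\ $\varphi(z_t,y_t)>3/4$ infinitely often. At these times the distance to $\Stable$ is at least $\kappa/8$.

\paragraph{Stabilization of an equilibrium.} For $x\ne0$, let $\hat z(x)=(|x[1]|,|x[2]|)/\|x\|$ and
\[ f(x,u)=\Big(\varphi\big(\hat z(x),\clip_D(u/\|x\|)\big)-1\Big)\,x , \]
and put $f(0,u)=0$. The scalar factor is bounded, and its derivatives are $O(1/\|x\|)$ almost everywhere, so $f$ is Lipschitz. By Theorem~\ref{thm:selection}(1), some feedback makes the penalty vanish everywhere and gives $\dot x=-x$. If $v\in\Pos$, the Lipschitz feedback $\|x\|\,s(\hat z(x))$ does so.

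Let $v\notin\Pos$ and let $\pi$ be continuous. For small $r>0$, apply Theorem~\ref{thm:selection}(3) to the map $z\mapsto\clip_D(\pi(rz[1],rz[2],r)/r)$. This gives an equilibrium of the closed loop with $\|x\|=r$. Equilibria thus accumulate at the origin, so it is not locally asymptotically stable.

\paragraph{Control barrier functions.} Take the safe set
\[ \{(z,y)\in D\times[-1,2]^2\mid\varphi(z,\clip_D y)\le1/2\} . \]
If $v\in\Pos$, choose a smooth $\tilde s$ within $\kappa/8$ of $s$, and put $h(z,y)=(\kappa/8)^2-\|y-\tilde s(z)\|_2^2$. Then $\{h\ge0\}$ is safe. Moreover $\partial_yh\ne0$ on $\{h=0\}$, so a large multiple of $\partial_yh$ is a suitable input.

Conversely, let $h$ be a control barrier function. Taking $w=0$ shows that $\partial_yh\ne0$ on the compact set $\{h=0\}$. Let $u(z,y)$ be a large multiple of a bounded Lipschitz map that is close to $\partial_yh$ on this set. Under this feedback, $\dot h>0$ on $\{h=0\}$ for all $\|w\|\le1$, so trajectories cannot leave $\{h\ge0\}$. Fix $(z_0,y_0)\in\{h\ge0\}$. For $z\in D$, apply the constant disturbance $w=z-z_0$ for one unit of time. The endpoint $(z,y(z))$ is safe and depends continuously on $z$. The graph of $z\mapsto\clip_Dy(z)$ therefore misses $\Obs_v$, and so $v\in\Pos$. \qed

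\section{Proofs of Lemmas~\ref{lem:list}--\ref{lem:smooth}}\label{app:algo}

\begin{proof}[of Lemma~\ref{lem:list}]
Fix regular rational grids of mesh at most $\tau$ on $\X$ and $\U$. In general, list all tables whose values are grid points of $\U$. Rounding the value of $\pi$ at one point of each cell gives the required member.

If $m=1$, triangulate the grid on $\X$ without adding vertices. List all PA interpolations of assignments of grid points of $\U$ to the vertices. Let $\pi'$ interpolate the rounded values of $\pi$. For $x$ in a simplex, $\pi'(x)$ is within $\tau$ of a convex combination of the values of $\pi$ at its vertices. By the intermediate value theorem, this combination equals $\pi(x')$ for some $x'$ in the simplex, and $\|x-x'\|\le\tau$.

If $n=1$, list all continuous maps of the following form. On each grid interval, the map runs in equal time steps along a polygonal path through the centers of distinct closed cells of $\U$, in which consecutive cells intersect. Such a path stays in the union of its cells. Given $\pi$, choose for each grid point $x$ a cell containing $\pi(x)$. For a grid interval $I$, the set $\pi(I)$ is connected. The cells chosen at the ends of $I$ are therefore joined by a chain of distinct cells that all meet $\pi(I)$. These chains define the required member. \qed
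\end{proof}

\begin{proof}[of Lemma~\ref{lem:verifier}]
Let $L$ be a rational Lipschitz constant of $f$, and put $\tau=\delta/(2L+1)$. Partition $\X$ into finitely many nonempty semilinear cells $Z$ on which the color is constant and both $x$ and $\pi(x)$ vary by at most $\tau$. Partition $\N$ into boxes $W$ of positive volume and diameter at most $\tau$. Choose rational points $x_Z\in Z$ and $\omega_W\in W$.

Define a finite MDP on the cells as follows. At $Z$, a box $W$ is drawn with probability proportional to its volume. The scheduler then picks any cell that contains a point within $L\tau$ of $f(x_Z,\pi(x_Z),\omega_W)$. Accept if the objective holds a.s.\ from every cell under every scheduler.

Along a trajectory of $\pi$, the box containing $\omega_t$ is independent of the past, and the cell containing $x_{t+1}$ is a permitted choice. The sequence of cells and boxes is thus generated by a randomized scheduler. Hence acceptance implies that $\pi$ wins.

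On rejection, take an initial cell and a deterministic scheduler that violate the objective with positive probability. Feed the scheduler the boxes containing the $\omega_t$, and let $x_t$ be the chosen point of the current cell. With $u_t=\pi(x_t)$, we have $\|x_{t+1}-f(x_t,u_t,\omega_t)\|\le\tau+2L\tau=\delta$. So $\pi$ is not $\delta$-robust. This trajectory takes finitely many values. In the case of stabilization, it therefore also violates $\dist(x_t,\Stable)\to0$ with positive probability. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:smooth}]
Let $\nu$ be the volume of $\N$. Under any input, the next state has density at most $1/\nu$. There is also a computable $K>0$ such that, from any state, the laws of the next state under inputs $u$ and $u'$ are at total variation distance at most $K\|u-u'\|$.

Let $e_T(x)$ be the probability, under $\pi$ and from $x$, that the set of colors of the first $T$ states is not in $\W$. As $\pi$ wins and $\W$ is upward closed, $e_T\to0$ pointwise. By dominated convergence, we may choose $T$ with $\int_\X e_T\le\nu/4$. Choose a rational neural policy $\pi'$ with $\int_\X\|\pi-\pi'\|\le\nu/(4TK)$. This is possible because such policies are dense in $L^1$ among all policies.

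Run $\pi'$ up to time $t+1$ and condition on the history up to time $t$. If we continue with $\pi$, the colors of $x_{t+1},\dots,x_{t+T}$ form a set in $\W$ with probability at least $3/4$. Each of these states has density at most $1/\nu$. Coupling step by step, we see that continuing with $\pi'$ changes this probability by at most $(TK/\nu)\int_\X\|\pi-\pi'\|\le1/4$.

Under $\pi'$, every window of $T$ steps therefore shows a set of colors in $\W$ with conditional probability at least $1/2$. Hence a.s.\ infinitely many disjoint windows do so, and some $S\in\W$ occurs infinitely often. The set of recurring colors contains $S$, so it lies in $\W$. Thus $\pi'$ wins.

If $\pi$ is a table, both integrals are integrals of piecewise affine functions over bounded semilinear sets, once the disturbances are included as variables. They are computable, so $T$ and $\pi'$ can be found by enumeration. \qed
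\end{proof}

\end{document}
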